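# Control with a Limited Number of Switches per Window: The Sharp Asymptotic Loss for Noisy Scalar Reset and Relay Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider controllers that may switch, or transmit, at most $S$ times in any time window of length $N$. This constraint was proposed for switch-limited planning over networks, and we ask how much it costs compared to limiting only the average switching rate to $S/N$. We answer the question for the long-run average cost of two types of continuous-time scalar systems driven by white noise: symmetric nonlinear systems that are reset at each switch, under regularity and growth conditions, and an integrator with two discrete actions and quadratic cost. As $S\to\infty$ with $S/N$ fixed, the smallest loss over all causal policies is $(\Gamma+o(1))S^{-2/3}$, with an explicit constant $\Gamma$. For the reset integrator with quadratic cost, the window multiplies the optimal cost by $1+(1+o(1))(\pi/S)^{2/3}$. If the window is enforced by a token bucket, the best loss is larger by a factor that tends to $3^{1/3}$.

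**Keywords:** optimal control, event-triggered control, switch constraints, networked control systems, near-optimality analysis.

## 1. Introduction

In networked control, each change of the action uses the network. Máthé, Buşoniu, Munos and De Schutter [1] therefore plan over action sequences with few switches. A controller that has spent all its switches cannot respond to disturbances, so in closed loop they allow $S$ switches in any $N$ consecutive steps, and use the ratio $S/N$ to set the network load. They study this *window constraint* in simulations.

In this paper, we ask what the window costs once the ratio is fixed. If the best policy switches at regular intervals, it costs nothing. Under disturbances, however, good policies switch at random times, and each switch restricts the controller one window later. The whole pattern of recent switches then becomes part of the state. To isolate this effect, we replace the deterministic, discounted setting of [1] by continuous-time scalar systems with noise and average cost. We treat symmetric nonlinear *reset systems* and a two-action *relay system*, both specified in Sec. 2.

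First, we determine the optimal loss for long windows. With time scaled so that $N=S$, it is

$$J_S-J_\infty=(1+o(1))\,\kappa^{1/3}\left(\frac{3\pi\beta\sigma^2}{2S}\right)^{2/3}. \tag{1}$$

Here $J_S$ and $J_\infty$ are the optimal costs under the window and average-rate constraints. All three parameters come from the average-rate problem: $\beta$ is the price of a switch, $\kappa$ measures the curvature of the trade-off between cost and switching interval, and $\sigma^2$ is the variance of that interval. The lower bound holds for every causal policy, with arbitrary memory and randomization.

A simple way to guarantee the constraint is a token bucket, which summarizes the past by one counter. Our second result is that the best bucket, used with the best policy, loses asymptotically $3^{1/3}\approx1.44$ times as much as (1).

Åström and Bernhardsson [2] showed that, for the reset integrator, threshold triggering has one third of the cost of periodic triggering at the same average rate. Thresholds are optimal under that rate constraint, see e.g. [3]. Hard constraints studied since include a minimum time between events [4], a budget over a fixed horizon [5], budgets over disjoint blocks [6], and token buckets [7]. To our knowledge, neither the order nor the constant of the optimal loss under a sliding window was known, even for the integrator.

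The exponent $2/3$ also occurs in the pricing of queues [8] and of reusable resources [9], where the policies studied depend on a single occupancy count. Here we must optimize over the entire history, and we do so with ideas from other fields. Cutting a Brownian path into windows and applying the Karlin–McGregor formula [10] is due to Shepp [11]. The entropy cost of ordered paths is familiar in statistical physics [12]. To convert between entropy and control cost, we use Föllmer's drift bound [13] and Talagrand's sequential coupling [14].

Sec. 2 describes the systems and tools. Sec. 3 proves the lower bound, and Sec. 4 constructs a matching policy. Sec. 5 analyzes token buckets, Sec. 6 evaluates two special cases, and Sec. 7 concludes.

## 2. Background: Reset and Relay Systems under an Average Switching Rate

Let $W$ be a standard Brownian motion, let $\nu>0$, and let $x(0)=0$. We consider two types of systems.

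- **Reset systems.** Between switches $dx=f(x)dt+\sqrt\nu\,dW$, and each switch sets $x$ to $0$. The drift $f$ is odd and Lipschitz. The running cost $\ell\ge0$ is continuous, even, and strictly increasing on $[0,\infty)$. We assume that, without switches, $E\ell(x(t))$ grows at most polynomially in $t$. This holds in particular if $\ell$ is bounded, like the rewards in [1], even when $f$ is unstable.
- **The relay system.** Here $dx=u\,dt+\sqrt\nu\,dW$ with $u\in\{-1,1\}$, each switch reverses $u$, and $\ell(x)=x^2$.

A policy is a sequence of stopping times $0<t_1<t_2<\dots$, possibly terminating, in a filtration for which $W$ is a Brownian motion. Its cost is
$$J=\limsup_{t\to\infty}\frac1tE\int_0^t\ell(x(s))\,ds.$$
We choose the time unit so that $N=S$. A policy is *window-limited* if $t_{i+S}\ge t_i+S$ almost surely for all $i$, and $J_S$ is the infimum of $J$ over such policies. Denote the number of switches up to time $t$ by $\mathcal N(t)$, and let $X(t)=t-\mathcal N(t)$. The constraint then reads

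$$X(t+S)\ge X(t)\quad\text{for all }t\ge0. \tag{2}$$

For reset systems, put $y=x$, $R(y)=0$, and $\mathcal A=f\partial_y+\frac\nu2\partial_y^2$. For the relay, put $y=ux$, $R(y)=-y$, and $\mathcal A=\partial_y+\frac\nu2\partial_y^2$, and replace $W$ by the Brownian motion $\int u\,dW$. In both cases $y$ has generator $\mathcal A$ and jumps to $R(y)$ at a switch.

### 2.1. Threshold Cycles

A *cycle* with threshold $\theta>0$ starts from $y=0$ and switches when $|y|\ge\theta$ (reset) or $y\ge\theta$ (relay). It ends at the first time from that switch onward when $y=0$. We index cycles by their mean duration $a$. Let $g(a)$ be the expected cost of a cycle, and $\sigma^2(a)$ the variance of its duration.

For reset systems, define
$$p(y)=\exp\Big(\frac2\nu\int_0^yf\Big),\qquad \mathcal Iq(y)=\frac2\nu\int_0^y\frac1{p(r)}\int_0^rq(s)p(s)\,ds\,dr,$$
so that $\mathcal A\mathcal Iq=q$. Set $\phi_0=\mathcal I1$, $\psi=\mathcal I\ell$, and $\chi_0=\mathcal I(\nu\phi_0'^2)$. Itô's formula gives
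$$a=\phi_0(\theta),\qquad g(a)=\psi(\theta),\qquad \sigma^2(a)=\chi_0(\theta).$$
Every $a>0$ occurs, because the diffusion does not explode. The slope $g'(a)=\int_0^\theta\ell p\big/\int_0^\theta p$ is smaller than $\ell(\theta)$, so it has a positive derivative in $\theta$. Hence $g''>0$, and also $g(0)=0$.

For the relay, the function $\psi(y)=y^3/3-\nu y^2/2+\nu^2y/2$ solves $\mathcal A\psi=\ell$, and
$$a=2\theta,\qquad g(a)=\psi(\theta)-\psi(-\theta)=\frac{a^3}{12}+\frac{\nu^2a}2,\qquad \sigma^2(a)=\nu a.$$

In both cases, near $a=1$ the function $g$ is $C^2$, the function $\sigma(a)$ is $C^1$, and the durations have a uniformly bounded exponential moment.

**Definition 1.** Let $J_\infty=g(1)$ and $\rho=g'(1)$. Define the positive numbers $\beta=\rho-J_\infty$, $\kappa=g''(1)/2$, and $\sigma=\sigma(1)$. The *window constant* is

$$\Gamma=\min_{w>0}\left(\beta w+\frac{\kappa\pi^2\sigma^4}{3w^2}\right)=\kappa^{1/3}\left(\frac{3\pi\beta\sigma^2}2\right)^{2/3}. \tag{3}$$

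The next lemma uses a standard verification argument to split the loss into a charge for unused switches and a charge for departing from the best threshold. Below, $C$ denotes constants that do not depend on $S$ or on the policy.

**Lemma 1.** There are a set $O\subset\mathbb R$, a constant $c>0$, a function $e\ge0$, and $C^2$ functions $\phi,\chi$ with the following properties, where $v=\phi-\phi\circ R-1$ and $\tilde v=\chi-\chi\circ R-\sigma^2$.

(a) On $O$, we have $\mathcal A\phi=1$ and $\mathcal A\chi=\nu\phi'^2$. The functions $\phi',\chi',\mathcal A\phi,\mathcal A\chi,v,\tilde v$ are bounded, and $|\phi|+|\chi|\le C(1+\ell)$.

(b) We have $v^2+\tilde v^2\le Ce$. For each $\varepsilon>0$ there is $\delta>0$ such that $\kappa v^2\le(1+\varepsilon)e$ wherever $e\le\delta$.

(c) Define the *excess* $\mathcal E(t)=\sum_{t_i\le t}e(y(t_i-))+c\int_0^t1_{\{y(s)\notin O\}}ds$. Any policy with finite $J$ and finite $E\mathcal N(t)$ for all $t$ satisfies
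$$J-J_\infty\ge\limsup_{t\to\infty}\frac1tE[\beta X(t)+\mathcal E(t)].$$

*Proof.* For (c), it suffices to find for each $\varepsilon>0$ a bounded $C^2$ function $V$ with bounded derivative such that

$$\mathcal AV\ge\rho-(1+\varepsilon)\ell+c1_{O^c},\qquad V\circ R-V\ge e-\beta. \tag{4}$$

Indeed, Itô's formula then gives $(1+\varepsilon)E\int_0^t\ell\ge J_\infty t+E[\beta X(t)+\mathcal E(t)]-2\|V\|_\infty$.

Fix a smooth, concave, nondecreasing function $G$ that is the identity on $(-\infty,1]$ and constant on $[2,\infty)$. Write $G_K(s)=KG(s/K)$.

*Reset systems.* Let $\theta>0$ satisfy $\phi_0(\theta)=1$, and set
$$e_0=\beta-\rho\phi_0+\psi=g(\phi_0)-g(1)-g'(1)(\phi_0-1).$$
This function vanishes only at $\pm\theta$, and it increases without bound for $y>\theta$. Put $e=e_0$ for $|y|\le\theta$, put $e=G(e_0)$ otherwise, and let $V=\beta-e$. Since $V(0)=0$, the second inequality of (4) holds with equality.

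For $|y|\le\theta$ we have $\mathcal AV=\rho-\ell$. For $|y|>\theta$, concavity of $G$ gives
$$\mathcal AV+\ell-\rho\ge(1-G'(e_0))(\ell-\rho)\ge0.$$
So (4) holds with $c=\ell(\theta)-\rho$ and $O=[-\theta',\theta']$, where $\theta'>\theta$ solves $e_0(\theta')=2$. Take for $\phi,\chi$ compactly supported $C^2$ functions that equal $\phi_0,\chi_0$ on $O$.

*Relay system.* Here $\beta=1/6$ and $\kappa=1/4$. Let $V_0=\rho y-\psi$ and
$$e_0(y)=V_0(-y)-V_0(y)+\beta=\tfrac23(y-\tfrac12)^2(y+1).$$
Let $U_0=e_0-G_{1/12}(e_0)$ for $y\ge1/2$, and $U_0=0$ otherwise. Then $U_0$ is convex and nondecreasing, with $U_0'\ge1$ for $y>1$. Hence $V_1=V_0+U_0$ satisfies $\mathcal AV_1\ge\rho-\ell+1_{O^c}$, where $O=(-\infty,1]$.

Put $e_1=V_1\circ R-V_1+\beta$. This function equals $e_0$ on $[0,1/2]$ and $G_{1/12}(e_0)$ on $[1/2,\infty)$, so $0\le e_1\le\beta$ for $y\ge0$. For $y\le0$ we have $e_1(y)=2\beta-e_1(-y)\ge\beta$. Set $e=\min(e_1,\beta)$, $c=1$, and $V=G_K(V_1)$ with $K$ large.

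The second inequality of (4) holds because $G_K$ is nondecreasing and 1-Lipschitz. For the first, note that $V_1\sim|y|^3/3$ and $V_1'=O(y^2)$ as $|y|\to\infty$. Therefore $\ell\ge\rho+1$ wherever $G_K'(V_1)<1$, and $|G_K''(V_1)|V_1'^2\le CK^{-1/3}\ell$. The chain rule now gives the first inequality for large $K$. Finally, take a smooth $\phi$ equal to $y$ for $y\le1$ and to $-y$ for $y\ge2$, and let $\chi=\nu\phi$.

In both cases (a) holds by construction. Near the zeros of $e$ we have $e\sim\kappa v^2$ and $\tilde v=O(|v|)$, and away from them $e$ has a positive lower bound. This proves (b). ■

By (c), $J_\infty$ is the optimal cost under the average-rate constraint $\limsup E\mathcal N(t)/t\le1$. It is attained by repeating the cycle with $a=1$.

### 2.2. Probabilistic Tools

Write $\mathrm{KL}$ for relative entropy and $\mathcal W_2$ for the quadratic Wasserstein distance. On the line, $\mathcal W_2$ is attained by the quantile coupling. We use four known facts.

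**(F1)** [10] Start $n$ independent standard Brownian motions at $0<x_1<\dots<x_n<D$. On the event that they stay strictly ordered inside $(0,D)$ until time $T$, their final positions have density
$$\sum_{1\le k_1<\dots<k_n}e^{-\pi^2T|k|^2/(2D^2)}\Psi_k(x)\Psi_k(x'),\qquad \Psi_k(x)=\det\Big[\sqrt{2/D}\,\sin\frac{\pi k_jx_i}D\Big],$$
at ordered points $x'$. This is the Karlin–McGregor determinant expanded in the sine basis. The smallest value of $|k|^2$ is $\Sigma_n=1^2+\dots+n^2$.

**(F2)** [13] Let $B$ be a standard Brownian motion in some filtration, and let $U$ be adapted and absolutely continuous with $U(0)=0$. The law of $B+U$ has relative entropy at most $\frac12E\int\dot U^2$ with respect to Wiener measure.

**(F3)** [14] If $P$ is a Gaussian law on $\mathbb R$ with variance $s^2$, then $\mathcal W_2^2(Q,P)\le2s^2\,\mathrm{KL}(Q\|P)$ for every law $Q$.

**(F4)** [15] Let $Z_i$ be independent and centered, with total variance $s^2>0$. The squared $\mathcal W_2$ distance between the law of $\sum Z_i$ and the centered Gaussian law of variance $s^2$ is at most $Cs^{-2}\sum EZ_i^4$, with $C$ an absolute constant.

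## 3. A Lower Bound for Window-Limited Policies

From now on, let $z=S^{1/3}$.

We start with an informal explanation of (3). Cut $X$ into consecutive windows and draw them over a common time axis. By (2), these *rows* are ordered. If their mean spacing is $wz$, then $wz$ switches go unused per window, which costs $\beta w/z^2$ per unit time. On the other hand, noise tends to make the rows cross, and the controller must move its threshold to prevent this. We measure that effort by relative entropy.

For continuous paths $b_1,\dots,b_n$ on $[0,T]$ that start at $0$, define their *width* $\mathrm{wd}(b)$ as the smallest $D$ for which some constants $c_k$ give
$$0\le c_1+b_1\le\dots\le c_n+b_n\le D\quad\text{on }[0,T].$$

**Lemma 2.** Let $T\ge1$, and let $P$ be the law of $n$ independent standard Brownian motions on $[0,T]$. If $E_Q\,\mathrm{wd}\le D-3$, then
$$\mathrm{KL}(Q\|P)\ge\Phi(D):=\frac{\pi^2\Sigma_nT}{2D^2}-n\log(4n^2D^3)-2\log D.$$

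*Proof.* Let $\hat D=\lceil\mathrm{wd}\rceil+2$, and suppose that $\hat D=d$. Replace each offset $c_k$ by $(\lfloor nc_k\rfloor+k)/n$. This raises path $k$ by an amount in $((k-1)/n,k/n]$, so the paths become strictly ordered inside $(0,d)$. There are at most $(nd)^n$ possible vectors of new offsets.

Fix one such vector and apply (F1). We have $|\Psi_k|\le n!(2/d)^{n/2}$, and the ordered final positions fill a volume $d^n/n!$. Write $k_i=i+j_i$ with $j_i\ge0$, so that $k_i^2\ge i^2+j_i$. Each sum over $j_i$ is at most
$$\big(1-e^{-\pi^2T/(2d^2)}\big)^{-1}\le2d^2.$$
A union bound over the offsets gives
$$P(\hat D=d)\le(nd)^n(2n)^n(2d^2)^ne^{-\pi^2\Sigma_nT/(2d^2)}=d^{-2}e^{-\Phi(d)}.$$
Hence $E_Pe^{\Phi(\hat D)}\le\sum_{d\ge2}d^{-2}<1$, and the variational formula for relative entropy yields $\mathrm{KL}(Q\|P)\ge E_Q\Phi(\hat D)$. The function $\Phi$ is convex and decreasing, and $E_Q\hat D\le D$, so Jensen's inequality completes the proof. ■

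**Theorem 1.** For the systems of Sec. 2, $\liminf_{S\to\infty}S^{2/3}(J_S-J_\infty)\ge\Gamma$.

*Proof.* Take window-limited policies along a sequence $S\to\infty$ such that $z^2(J-J_\infty)\to\Delta<\infty$. We must show that $\Delta\ge\Gamma$.

*Step 1: a random time origin.* The constraint implies $X\ge-S$ and $|X(t')-X(t)|\le|t'-t|+S$. By Lemma 1(c), we can choose for each $S$ a horizon $\bar t\ge S^4$ such that $E\int_0^{\bar t}\ell\le C\bar t$ and, along a subsequence,

$$\frac{z^2EX(\bar t)}{\bar t}\to w\ge0,\qquad\frac{z^2E\mathcal E(\bar t)}{\bar t}\to\alpha\ge0,\qquad\beta w+\alpha\le\Delta. \tag{5}$$

Let $\Theta$ be uniform on $[0,\bar t-S^2]$ and independent of everything else, and add it to the filtration at time $0$. For $Z=X$ or $Z=\mathcal E$, and $0\le s\le s'\le S^2$,
$$E[Z(\Theta+s')-Z(\Theta+s)]=\frac1{\bar t-S^2}\int_s^{s'}E[Z(\bar t-S^2+r)-Z(r)]\,dr.$$
Using the increment bound for $X$ and the monotonicity of $\mathcal E$, we obtain

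$$\begin{aligned}E[X(\Theta+s')-X(\Theta+s)]&=(w+o(1))(s'-s)/z^2,\\E[\mathcal E(\Theta+s')-\mathcal E(\Theta+s)]&\le(\alpha+o(1))(s'-s)/z^2.\end{aligned} \tag{6}$$

We also have $E\ell(y(\Theta+s))\le C$.

Fix $n$ and $T\ge1$. For $1\le k\le n$ and $0\le t\le T$, define the scaled rows
$$\xi_k^S(t)=\frac{X(\Theta+(k-1)S+z^2t)-X(\Theta)}z.$$
For large $S$ they occupy disjoint time intervals. By (2) and (6), they satisfy $\xi_1^S\le\dots\le\xi_n^S$, $\xi_1^S(0)=0$, and $E\xi_n^S(0)\to(n-1)w$. The total excess $\mathcal E^S$ accumulated in these rows has mean at most $\alpha nT+o(1)$.

*Step 2: drift and noise.* Let $m=-\sqrt\nu\int\phi'(y)\,dW$ and $v_i=v(y(t_i-))$. By Itô's formula and Lemma 1(a),

$$X(s')-X(s)=\sum_{s<t_i\le s'}v_i+m(s')-m(s)+r(s,s'), \tag{7}$$

where
$$|r(s,s')|\le|\phi(y(s))|+|\phi(y(s'))|+C\big(\mathcal E(s')-\mathcal E(s)\big).$$

Apply (7) to the first $z^2t$ time units of a row, with $t$ fixed, and let $K$ be the number of switches there. The remainder is $O_P(1)$, meaning bounded in probability. The martingale increment is $O_P(z)$. By Lemma 1(b) and Cauchy–Schwarz, the sum is at most $\sqrt{CK\mathcal E^S}$ in absolute value. The left side equals $z^2t-K$, so $K/z^2\to t$ in probability. By monotonicity, this convergence is uniform in $t\le T$.

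The same calculation for $\chi$ shows that the quadratic variation of $m$ over this interval is
$$\sigma^2K+\sum\tilde v(y(t_i-))+O_P(z)=\sigma^2z^2t+o_P(z^2).$$

*Step 3: the limit.* Concatenate the increments of $m/z$ over the $n$ rows, in chronological order, into a process $M^S$ on $[0,nT]$. Form $U^S$ in the same way from $\sum v_i/z$.

The process $M^S$ is a continuous martingale in a filtration to which $U^S$ is adapted. Its quadratic variation is uniformly Lipschitz and converges to $\sigma^2t$. By Step 2, uniformly in $t$ and $t'$,
$$|U^S(t')-U^S(t)|^2\le C\mathcal E^S\big(|t'-t|+o_P(1)\big).$$
So, along a further subsequence, $(M^S,U^S,\mathcal E^S,\xi^S(0))$ converges in law to a limit $(M,U,\mathcal E^\infty,\xi(0))$ with $M$ and $U$ continuous. Fatou's lemma gives $E\mathcal E^\infty\le\alpha nT$ and $E\xi_n(0)\le nw$.

The fourth moments of $M^S$ are bounded. Hence $M$ and $M^2-\sigma^2t$ are martingales in the filtration generated by $(M,U)$, and $M/\sigma$ is a Brownian motion in that filtration.

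Take $\varepsilon,\delta$ as in Lemma 1(b). At most $\mathcal E^S/\delta$ switches have $e>\delta$, and together they contribute $O_P(1/z)$ to $U^S$. Apply Cauchy–Schwarz to the other switches in each cell $I$ of a fixed partition of $[0,nT]$, and pass to the limit. Writing $\Delta_IU$ for the increment over $I$, we get
$$\kappa\sum_I\frac{(\Delta_IU)^2}{|I|}\le(1+\varepsilon)\mathcal E^\infty\quad\text{almost surely}.$$
This holds for all dyadic partitions and all $\varepsilon>0$. Therefore $U$ is absolutely continuous and $\kappa E\int\dot U^2\le\alpha nT$.

Let $\xi_k$ start at $\xi_k(0)$ and follow the increments of $M+U$ on $[(k-1)T,kT]$. By (7), the rows $\xi_k^S$ converge jointly to the $\xi_k$ in finite-dimensional distributions. The $\xi_k$ are continuous, so they are ordered on all of $[0,T]$. By (F2), the joint law $Q$ of the paths $(\xi_k-\xi_k(0))/\sigma$ satisfies

$$\mathrm{KL}(Q\|P)\le\frac{\alpha nT}{2\kappa\sigma^2}. \tag{8}$$

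*Step 4: many rows.* Doob's inequality and Cauchy–Schwarz give
$$\sigma E_Q\,\mathrm{wd}\le E[\max\xi_n-\min\xi_1]\le nw+4\sigma\sqrt T+2T\sqrt{n\alpha/\kappa}.$$
The numbers $w$ and $\alpha$ do not depend on $n$ or $T$. Take $T=n^{1/3}$ and any $w'>w$. For large $n$, Lemma 2 applies with $D=nw'/\sigma$. Since $\Sigma_n\ge n^3/3$, it yields
$$\frac{\alpha nT}{2\kappa\sigma^2}\ge\frac{\pi^2\sigma^2nT}{6w'^2}-O(n\log n).$$
Let $n\to\infty$ and then $w'\downarrow w$. We find that $w>0$ and $\alpha\ge\kappa\pi^2\sigma^4/(3w^2)$. Now (3) and (5) give $\Delta\ge\Gamma$. ■

## 4. A Near-Optimal Window-Limited Policy

The policy follows a random reference path whose rows are ordered once a small trend is added. The reference is generated online from the observed noise, so only small corrections are needed to follow it.

Set $L=\lceil\sqrt S\rceil$ and $\omega=S^{3/10}$, so that $\sqrt L\ll\omega\ll z\ll L\ll z^2$. Let $Y$ be a Brownian motion with variance $\sigma^2$ per unit time and $Y(0)=0$.

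**Lemma 3.** Fix $w>0$ and $0<\delta<w/2$. There is an integer $n$ such that, for all large $S$ and every positive multiple $H$ of $nS$, some event $A$ satisfies

$$\log\frac1{P(A)}\le\left(\frac{\pi^2\sigma^2}{6w^2}+\delta\right)\frac H{z^2} \tag{9}$$

and implies the following properties on $[0,H]$:

(i) $|Y(s')-Y(s)|\le\omega$ whenever $|s'-s|\le L$;

(ii) $Y(s+S)-Y(s)\ge-(w+\delta)z$ for all $s\le H-S$;

(iii) $Y(H)\le\delta H/z^2$.

*Proof.* The rows $Y_k(t)=\big(Y(kS+z^2t)-Y(kS)\big)/z$, for $0\le t\le z$, are independent Brownian motions. Divide them into consecutive groups of $n$. Cut $[0,z]$ into equal pieces of length $T\in[T_0,2T_0]$, where $T_0$ is a constant chosen below.

Label the rows of a group $1,\dots,n$. On each piece, require that

$$0<\tfrac w2+Y_1<\tfrac{3w}2+Y_2<\dots<(n-\tfrac12)w+Y_n<nw, \tag{10}$$

and that all $|Y_k|\le\delta$ at the end of the piece.

Apply (F1) with $D=nw$ and time $\sigma^2T$. The leading function $\Psi_{(1,\dots,n)}$ is a nonzero multiple of $\prod_i\sin(\pi x_i/D)$ times the Vandermonde determinant in the $\cos(\pi x_i/D)$. It therefore has constant sign and is bounded away from zero on the allowed cube of starting and ending points. The remaining terms are exponentially smaller as $T\to\infty$. So, for large $T_0$ and any allowed starting point, the requirement has probability at least
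$$c_1e^{-\Lambda T},\qquad\Lambda=\frac{\pi^2\sigma^2\Sigma_n}{2n^2w^2},$$
where $c_1\in(0,1]$ does not depend on $T$.

Require also that, within each row of the piece, the unscaled path varies by at most $\omega/2$ over intervals of length $L$. This fails with probability $o(1)$, because $\omega^2/L\sim S^{1/10}$. For large $S$, both requirements thus hold with probability at least $c_1e^{-\Lambda T}/2$.

Let $A$ be the event that they hold for every group and piece. There are $H/(nz^2T)$ such pairs, so independence and the Markov property give
$$\log\frac1{P(A)}\le\left(\frac\Lambda n+\frac{\log(2/c_1)}{nT_0}\right)\frac H{z^2}.$$
Choosing first $n$ and then $T_0$ large proves (9).

An interval of length $L$ meets at most two pieces, which gives (i). By (10), $Y_{k+1}-Y_k>-w$ within a group. This also holds between groups, since a last row stays below $w/2$ and a first row stays above $-w/2$. For $s=kS+z^2t$,
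$$Y(s+S)-Y(s)=z\big(Y_k(z)+Y_{k+1}(t)-Y_k(t)\big),$$
which gives (ii). Summing $Y_k(z)\le\delta$ over all rows gives (iii). ■

We can now define the policy. It repeats independent *epochs*, each made of at most $H=nLS^q$ cycles followed by a *rest*. The integer $q\ge2$ is fixed below. The cycles are grouped in *blocks* of $L$.

Let $Q$ be the joint law of the increments $Y(bL)-Y((b-1)L)$, for $1\le b\le H/L$, conditioned on $A$. Put
$$\mu=\frac{(w+\delta)z+10\omega}S,\qquad d_1=0.$$
In block $b$, the policy performs four steps.

1. Run $L$ cycles with mean duration $a_b=1+\mu+d_b/L$. Let $\eta_b$ be their total duration minus $La_b$.
2. Evaluate at $\eta_b$ its conditional distribution function given the earlier blocks, randomizing at any atoms. The result $\Upsilon_b$ is uniform on $[0,1]$ and independent of the earlier blocks.
3. Let $\zeta_b$ be the $\Upsilon_b$-quantile of the conditional law, under $Q$, of increment $b$ given that the earlier increments are $\zeta_1,\dots,\zeta_{b-1}$.
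4. Let $d_{b+1}$ be $\zeta_b-\eta_b$, clipped to $[-2\omega,2\omega]$.

The policy *aborts* if, after the $j$th cycle of block $b$, the time spent in that block differs from $ja_b$ by more than $\omega$. It then goes directly to the rest.

During the rest, it makes no switch for $S$ time units. It then switches as soon as the threshold condition for $a=1$ holds, and waits until $y=0$. This ends the epoch.

**Theorem 2.** For the systems of Sec. 2, the policy above is window-limited for all large $S$, and
$$\lim_{S\to\infty}S^{2/3}(J_S-J_\infty)=\Gamma.$$

*Proof.* For the analysis, imagine that all $H$ cycles are run even after an abort. Then $(\zeta_b)$ has law $Q$, so it is almost surely the sequence of block increments of some path $Y$ in $A$. In particular, $|\zeta_b|\le\omega$. Also, $|a_b-1|\le C\omega/L\to0$. Bernstein's inequality bounds the probability of an abort by $2H\exp(-\omega^2/(CL))$, which is smaller than every power of $1/S$.

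*The constraint.* Let $\tau_i$ be the end of cycle $i$, measured from the start $\tau_0=0$ of the epoch. No clipping occurs before an abort. If $i=(b-1)L+j$ with $1\le j\le L$, and there is no abort through cycle $i$, then
$$\tau_i-(1+\mu)i=\sum_{b'<b}\zeta_{b'}-\Big(1-\frac jL\Big)d_b+\eta_{b,j},$$
where the centered partial duration $\eta_{b,j}$ is at most $\omega$ in absolute value. By (i),

$$|\tau_i-(1+\mu)i-Y(i)|\le4\omega. \tag{11}$$

Give index $0$ to the switch of the preceding rest. Switch $i$ occurs no later than $\tau_i$. Switch $i+S$, if it is made, occurs no earlier than $\tau_{i+S-1}$, and (11) holds up to that cycle. By (i), (ii) and (11), for large $S$,
$$\tau_{i+S-1}-\tau_i\ge(1+\mu)(S-1)-(w+\delta)z-9\omega\ge S.$$
All switches before switch $0$ precede it by at least $S$ time units. The policy is therefore window-limited.

*The corrections.* Let $\gamma_b$ be the $\Upsilon_b$-quantile of the centered Gaussian law with variance $\sigma^2L$. The density of $Q$ with respect to the product of these laws is at most $1/P(A)$. Applying (F3) conditionally and summing by the chain rule for relative entropy gives
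$$E\sum_b(\zeta_b-\gamma_b)^2\le2\sigma^2L\log\frac1{P(A)}.$$
By (F4) and the smoothness of $\sigma(a)$,
$$E(\gamma_b-\eta_b)^2\le C\big(1+L(\omega/L)^2\big)\le CS^{1/10}.$$
Clipping can only reduce $|d_b|$, and both $\mu^2$ and $S^{1/10}/L^2$ are $o(z^{-2})$. The triangle inequality in mean square and (9) thus give

$$\frac LH\,E\sum_b(a_b-1)^2\le\frac{2\sigma^2}{z^2}\left(\frac{\pi^2\sigma^2}{6w^2}+\delta+o(1)\right). \tag{12}$$

Next, $E\eta_b=0$. Clipping changes $Ed_{b+1}$ by at most $E[|\eta_b|1_{\{|\eta_b|>\omega\}}]$, which is smaller than every power of $1/S$. By (i) and (iii), $E\sum_bd_b\le\delta H/z^2+\omega+o(1)$. Hence

$$\frac LH\,E\sum_b(a_b-1)\le\frac{w+2\delta+o(1)}{z^2}. \tag{13}$$

*The cost.* For a cycle with parameter $a$, the expectation of its cost minus $J_\infty$ times its duration is

$$g(a)-J_\infty a=\beta(a-1)+(\kappa+o(1))(a-1)^2\quad\text{as }a\to1. \tag{14}$$

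Whether a cycle is run, and with which parameter, is decided before it starts. So we may sum (14) over the cycles actually run. Including the cycles omitted after an abort changes the expected sum by $o(1)$.

The rest has finite expected duration, and its expected cost is polynomial in $S$. For reset systems, this is the growth assumption. For the relay, $y$ is Gaussian during the wait, and the expected cost of finishing the rest from $y$ is at most $C(1+|y|^3)$. Choose $q$ so that the expected cost of the rest is $o(H/z^2)$.

An epoch has expected duration at least $(1-o(1))H$. The renewal–reward theorem and (12)–(14) now give
$$\limsup_{S\to\infty}z^2(J_S-J_\infty)\le\beta(w+2\delta)+\frac{\kappa\pi^2\sigma^4}{3w^2}+2\kappa\sigma^2\delta.$$
Let $\delta\to0$, minimize over $w$, and combine the result with Theorem 1. ■

This proves (1).

## 5. Enforcing the Window with a Token Bucket

A policy obeys a token bucket with rate $r>0$ and depth $B\ge1$ if

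$$j-i+1\le B+r(t_j-t_i)\quad\text{for all }i\le j. \tag{15}$$

Taking $j=i+S$ shows that the bucket guarantees the window constraint when $B+rS\le S+1$. Let $J_S^{\rm tb}$ be the infimum of the cost over all such buckets and all policies that obey them. These policies may still use arbitrary memory.

**Theorem 3.** For the systems of Sec. 2, $\lim_{S\to\infty}S^{2/3}(J_S^{\rm tb}-J_\infty)=3^{1/3}\Gamma$.

*Proof.* Note that $3^{1/3}\Gamma=\min_{w>0}(\beta w+\kappa\pi^2\sigma^4/w^2)$.

For the lower bound, repeat Steps 1–3 of Theorem 1 with $n=1$. Since $r\le1$, the process
$$\bar X(t)=(1-r)t+\sup_{s\le t}\big(rs-\mathcal N(s)\big)$$
is nondecreasing. By (15), $\bar X-B\le X\le\bar X$. As $B\le S+1$, the averaging used for (6) shows that $\bar X$ has expected increase $O(1)$ over the row. The range of $\xi_1^S$ is therefore at most $B/z+o_P(1)$.

Moreover, $X(\bar t)\ge(1-r)\bar t-B$ and $(1-r)S\ge B-1$. So (5) gives $\limsup B/z\le w$, and the limit path $\xi_1$ has range at most $w$ almost surely.

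Rescale space by $\lambda\ge1$ and time by $\lambda^2$, which preserves both Wiener measure and relative entropy. Lemma 2 and (8) give
$$\frac{\alpha T}{2\kappa\sigma^2}\ge\frac{\pi^2\lambda^2T}{2(\lambda w/\sigma+3)^2}-C_\lambda,$$
where $C_\lambda$ does not depend on $T$. Let $T\to\infty$ and then $\lambda\to\infty$. We obtain $w>0$ and $\alpha\ge\kappa\pi^2\sigma^4/w^2$, so (5) proves the lower bound.

For the upper bound, replace $A$ by the event that (i) holds and $|Y|<wz/2$ on $[0,H]$. For large $S$, this event implies (ii) and (iii). Apply the estimate for one piece from Lemma 3, with $n=1$, along the whole path. It gives (9) with $\pi^2\sigma^2/(2w^2)$ in place of $\pi^2\sigma^2/(6w^2)$. The policy of Sec. 4 then has the required cost as $\delta\to0$.

It remains to find a bucket that this policy obeys. For switches $0\le i<j$ indexed in one epoch, (11) gives
$$t_j-t_i\ge(1+\mu)(j-1-i)-wz-8\omega.$$
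So (15) holds with $r=1/(1+\mu)$ and $B=wz+8\omega+2$. It also holds across epochs, because each intervening wait contributes $rS\ge B$. Finally, $B+rS\le B+S-\mu S+\mu^2S\le S$ for large $S$. ■

The proofs also explain the factor. A bucket confines each row to its own strip of width $w$. The window lets $n$ rows share a strip of width $nw$, which multiplies the entropy cost per row by $\Sigma_n/n^3\to1/3$.

## 6. Special Cases

We now allow any fixed value of $h=N/S$ and let $S\to\infty$.

### 6.1. Reset Integrator ($f=0$, $\ell=x^2$)

**Proposition 1.** For the reset integrator with quadratic cost,
$$J_S=\frac{\nu h}6\left(1+(1+o(1))\Big(\frac\pi S\Big)^{2/3}\right).$$

*Proof.* For $h=1$, Sec. 2.1 gives $g(a)=\nu a^2/6$ and $\sigma^2=2/3$. Thus $J_\infty=\beta=\kappa=\nu/6$ and $\Gamma=\nu\pi^{2/3}/6$. Rescaling time replaces $\nu$ by $\nu h$. ■

Periodic resets cost $\nu h/2$. So the factor three of [2] is recovered under a hard window constraint as the window grows, with a relative shortfall asymptotic to $(\pi/S)^{2/3}$.

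### 6.2. Relay System

**Proposition 2.** For the relay system,
$$J_S=\frac{h^2}{12}+\frac{\nu^2}2+(1+o(1))\frac{h^2}4\Big(\frac{\pi\nu}N\Big)^{2/3}.$$

*Proof.* For $h=1$ we have $\beta=1/6$, $\kappa=1/4$, and $\sigma^2=\nu$, so $\Gamma=(\pi\nu)^{2/3}/4$. Rescaling both time and state by $h$ replaces $\nu$ by $\nu/h$ and multiplies the cost by $h^2$. ■

| System | Average-rate optimum | Loss with the window | Loss with a token bucket |
|---|---|---|---|
| Reset integrator | $\frac{\nu h}6$ | $\frac{\nu h}6\left(\frac\pi S\right)^{2/3}$ | $\frac{\nu h}6\left(\frac{\sqrt3\,\pi}S\right)^{2/3}$ |
| Relay | $\frac{h^2}{12}+\frac{\nu^2}2$ | $\frac{h^2}4\left(\frac{\pi\nu}N\right)^{2/3}$ | $\frac{h^2}4\left(\frac{\sqrt3\,\pi\nu}N\right)^{2/3}$ |

*Table 1: Optimal average-rate costs and leading terms of the losses, for fixed $h=N/S$ and $S\to\infty$.*

## 7. Conclusions and Future Work

For noisy scalar reset and relay systems, we have found the leading cost of allowing at most $S$ switches in every window of length $N$. At a fixed ratio $S/N$ it decays as $S^{-2/3}$, with a constant that can be computed from the average-rate problem alone. Token buckets attain the same order, but their loss is asymptotically larger by the factor $3^{1/3}$.

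The results give no error bound for a particular $S$. The policy of Sec. 4 also uses conditional laws for which we have not given an efficient computation. It remains open to find a simple policy with the optimal constant, and to extend the analysis to discrete-time and multidimensional systems.
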